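# Unsquared and Benign: The Global Landscape of Least-Unsquared Rotation Synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines when the least-unsquared formulation of rotation synchronization, with exact measurements, has no spurious local minimizer on any connected graph. Least squares over $\mathrm{SO}(d)$ never has this property, and the best known remedy adds two columns to every variable. We show that for $d=2,3$ it suffices to remove the square. For every $d\ge4$ this is false, even on dense graphs. We then classify all convex Schatten losses $\|\cdot\|_r^s$. The landscape is benign on every connected graph if and only if $s=1$ and either $d\le3$, or $r\le5/3$, or $(d,r)=(4,\infty)$. In particular, the nuclear norm works in every dimension without overparameterization. For arbitrary noisy or corrupted measurements, it follows that in these cases no local minimizer is separated from the optimum by a barrier higher than twice the optimal value.

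## 1 Introduction

In rotation synchronization, one estimates $X_1^\star,\dots,X_n^\star\in\mathrm{SO}(d)$ from measurements $Y_{ij}\in\mathrm{SO}(d)$ of $X_i^\star X_j^{\star\top}$, indexed by the edges $\mathcal E$ of a connected graph. The problem appears in structure from motion, robot mapping and cryo-EM. To resist outliers, Wang and Singer [16] proposed the least-unsquared formulation

$$
\min_{X\in \mathrm{SO}(d)^n}\ \sum_{(i,j)\in\mathcal E}\|X_iX_j^\top-Y_{ij}\|_F. \tag{1}
$$

Liu, Li and So [6] solve (1) directly with their Riemannian subgradient method ReSync. Under a random corruption model, they prove that (1) is weakly sharp near the ground truth, and they reach that neighborhood by spectral initialization.

We ask what (1) looks like away from the ground truth. *The square was removed to gain robustness. Does removing it also remove spurious local minimizers?* To identify what is responsible for the answer, we study the family

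$$
f(X)=\sum_{(i,j)\in\mathcal E}\|X_iX_j^\top-Y_{ij}\|_r^s,\qquad r\in[1,\infty],\quad s\in[1,\infty), \tag{2}
$$

where $\|\cdot\|_r$ is the Schatten norm. Least squares is $(r,s)=(2,2)$, and (1) is $(r,s)=(2,1)$.

**Related works.** Landscape theory on general graphs has concentrated on least squares. Markdahl [8] showed that a constraint manifold that is not simply connected produces spurious minimizers on long cycles, even with exact data. This applies to every $\mathrm{SO}(d)$. One can enlarge the variables to $d\times k$ matrices with orthonormal rows. Improving on [9], McRae and Boumal [11] proved that the noiseless landscape is then benign on all connected graphs when $k\ge d+2$, which is optimal. Ling [5] gives refined guarantees in terms of a condition number, all with $k>d$.

A second approach reshapes a smooth cost, on the circle [7, 13] or on $\mathrm{SO}(3)$ [15], using a parameter that must be adapted to the network. For robust formulations, the guarantees in [16] concern a convex relaxation, and those in [6, 10] are local. To our knowledge, no graph-independent loss was known to be benign on $\mathrm{SO}(d)$ itself for any $d\ge3$. The case $d=2$ of our result also follows from an elementary concavity argument in the spirit of [7, 13].

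We use several earlier ideas. Our random tangent direction is that of McRae and Boumal [11], and averaging second variations over such families goes back to Lawson and Simons [4]. Our counterexamples are discrete analogues of stable identity maps [14]. The passage from a continuum steady state to a sampled graph is related to [2].

**Main contributions.** We settle the question for the whole family (2); see Theorem 1.

- **(S.1) Descent.** If $s=1$ and either $d\le3$ or $r\le5/3$, one of $d^2$ explicit curves strictly decreases the noiseless objective from any nonoptimal point; see Theorem 2.
- **(S.2) Sharpness of $5/3$.** If $d\ge4$ and $r>5/3$, some dense graphs have spurious minimizers. The only exception is the operator norm on $\mathrm{SO}(4)$; see Theorem 3 and Proposition 1.
- **(S.3) Corrupted data.** For arbitrary measurements, we bound the depth of spurious minimizers on every graph; see Theorem 4.

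**Notation.** Graphs are finite, simple and undirected. The norm $\|M\|_r$ is the $\ell_r$ norm of the singular values of $M$. We write $[a,b]=ab-ba$ and $E_{kl}=e_ke_l^\top-e_le_k^\top$. Primes denote derivatives in $t$.

## 2 Möbius Curves and Setup

### 2.1 Möbius Curves

For $\Gamma\in\mathbb R^{d\times d}$, consider

$$
X'=\Gamma-X\Gamma^\top X. \tag{3}
$$

On $\mathrm{SO}(d)$ the right side equals $X(X^\top\Gamma-\Gamma^\top X)$, which is a tangent vector. Hence (3) defines a flow on $\mathrm{SO}(d)$, and we call its trajectories *Möbius curves*.

If $X$ and $\tilde X$ solve (3) with the same $\Gamma$, their difference $M$ satisfies $M'=-X\Gamma^\top M-M\Gamma^\top\tilde X$. Thus $M(t)=A(t)M(0)B(t)$ with invertible $A(t),B(t)$, and

$$
\operatorname{rank}\big(X(t)-\tilde X(t)\big)\ \text{ is constant in } t. \tag{4}
$$

This is what lets us differentiate a nonsmooth objective twice.

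### 2.2 Setup for Theoretical Analysis

The measurements are *exact* if $Y_{ij}=X_i^\star X_j^{\star\top}$ on every edge. Replacing $X_i$ by $X_i^{\star\top}X_i$, we may assume that $X_i^\star=I$. For exact measurements, (2) then becomes

$$
g(X)=\sum_{(i,j)\in\mathcal E}\|X_i-X_j\|_r^s .
$$

A local minimizer, strict or not, is *spurious* if it is not global. We call $(d,r,s)$ *benign* if $g$ has no spurious local minimizer on any connected graph. Equivalently, every local minimizer is the ground truth up to a global rotation.

## 3 Main Results

**Theorem 1 (overall).** *Let $d\ge2$, $r\in[1,\infty]$ and $s\ge1$. Then $(d,r,s)$ is benign if and only if $s=1$ and at least one of the following holds:*

$$
d\le3,\qquad r\le\tfrac53,\qquad (d,r)=(4,\infty).
$$

*In particular, formulation (1) is benign if and only if $d\le3$.*

Sections 3.1 and 3.2 treat sufficiency and necessity for $s=1$. Section 3.3 completes the proof and turns to corrupted data.

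### 3.1 Descent along Möbius Curves

**Theorem 2 (descent).** *Let $s=1$, and suppose that $d\le3$ or $r\le5/3$. Given $X\in\mathrm{SO}(d)^n$, let all $X_i(t)$ follow (3) with one common $\Gamma$. Then $t\mapsto g(X(t))$ is smooth. If $\Gamma$ has independent standard Gaussian entries, then*

$$
\mathbb E\,\frac{d^2}{dt^2}g(X(t))\Big|_{t=0}\le-\frac14\sum_{(i,j)\in\mathcal E}\|X_i-X_j\|_F^2\,\|X_i-X_j\|_r. \tag{5}
$$

The inequality holds edge by edge, so positive edge weights are also allowed. The second derivative is a quadratic form in $\Gamma$, and its expectation is the sum of its values at the $d^2$ matrices $e_ke_l^\top$. Unless $g(X)=0$, one of these matrices therefore gives negative curvature.

**Proof outline of Theorem 2.** Smoothness follows from (4). We compute the expected second derivative of one edge exactly, in terms of the singular values of $X_i-X_j$. These occur in equal pairs. The interaction between distinct pairs has a favorable sign when $5-3r\ge0$. If $d\le3$, there is only one pair. See Appendix A.1.

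The remaining benign case comes from the two quaternion factors of $\mathrm{SO}(4)$, which can be deformed separately. It is proved in Appendix A.2.

**Proposition 1 (exceptional case).** *The triple $(4,\infty,1)$ is benign.*

### 3.2 Spurious Minimizers beyond $r=5/3$

**Theorem 3 (spurious minimizers).** *Let $s=1$, $d\ge4$, $r>5/3$ and $(d,r)\ne(4,\infty)$. There are $c>0$ and connected graphs, with arbitrarily many vertices $n$ and minimum degree at least $cn$, on which $g$ has a spurious local minimizer.*

Failure of (5) only shows that one family of perturbations can be unhelpful. Theorem 3 requires stability against all perturbations.

**Proof outline of Theorem 3.** We first use $\mathrm{SO}(d)$ itself as the vertex set, join $x$ to $xe^{hv}$ for suitable skew matrices $v$, and assign the rotation $x$ to the vertex $x$. As $h\to0$, invariant theory expresses the second variation as a combination of just three nonnegative quadratic forms. One coefficient is nonnegative, and a second is positive except when $(d,r)=(4,\infty)$. The third can be made positive when $r>5/3$. We deduce a spectral gap for some $h>0$ and transfer it to a finite random geometric graph. See Appendix B.

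### 3.3 Proof of Theorem 1 and Corrupted Measurements

**Proof of Theorem 1.** Let $s=1$. At a local minimizer, the second derivative in (5) is nonnegative for every $\Gamma$. Under the hypotheses of Theorem 2, this forces $X_i=X_j$ on all edges. Proposition 1 and Theorem 3 cover the remaining pairs $(d,r)$.

For $s>1$ we use the argument of [8]. On the $n$-cycle, let $X_k=\exp(2\pi kE_{12}/n)$. Then $g(X)=O(n^{1-s})$, so $g(X)<1$ for large $n$. On the sublevel set $\{g\le g(X)\}$, neighbors are joined by unique shortest geodesics, which depend continuously on their endpoints. The homotopy class of the resulting loop is thus locally constant on this set, and it is nontrivial at $X$. A minimizer of $g$ over the compact part of the sublevel set with this class is a local minimizer with $g>0$. ∎

**Theorem 4 (corrupted measurements).** *Let $s=1$, let $(d,r,1)$ be benign, and let the $Y_{ij}\in\mathrm{SO}(d)$ be arbitrary measurements on a connected graph.*

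*(a) For every $X$, every global minimizer $Z$ and every $\varepsilon>0$, there is a continuous path from $X$ to $Z$ along which*
$$
f\le f(X)+2\min f+\varepsilon .
$$

*(b) Let $d\le3$ and $r=2$, and let $\mathcal A\subseteq\mathcal E$ be the set of exactly measured edges. At every local minimizer, the residuals $\rho_{ij}=\|X_iX_j^\top-Y_{ij}\|_F$ satisfy*
$$
\sum_{(i,j)\in\mathcal A}\rho_{ij}^3\le32\,d(d-1)\sum_{(i,j)\in\mathcal E\setminus\mathcal A}\frac1{\rho_{ij}},
$$
*with the convention $1/0=\infty$.*

Neither bound involves the connectivity of the graph. By (a), $k$ outliers among otherwise exact measurements create barriers of height $O_d(k)$. By (b), when outliers are few, a local minimizer can fit the true observations badly only by nearly fitting an outlier. The proof is in Appendix C.

## 4 Conclusion and Discussions on Limitations

On $\mathrm{SO}(2)$ and $\mathrm{SO}(3)$, removing the square gives the freedom from spurious minimizers that least squares obtains from two extra columns. In higher dimensions, the same is achieved by any Schatten norm with $r\le5/3$, and this threshold is sharp.

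**Limitations.** Theorem 1 does not extend verbatim to data with outliers. Consider (1) with $d\le3$ on the complete graph with $n\ge4$. Let $Y_{12}=R$ be a half-turn, and let all other $Y_{ij}=I$. At $X=(R,I,\dots,I)$, the edges with zero residual form a connected spanning graph. After fixing $X_2=I$, their cost grows linearly with the displacement. The other $n-2$ terms are smooth and at their maximum, so they change only quadratically. Thus $X$ is a local minimizer, and $f(X)=(n-2)f(X^\star)>f(X^\star)$.

Our results concern the landscape. The curves in Theorem 2 are defined in coordinates that depend on the ground truth, so they certify descent but are not an algorithm. We do not prove that ReSync converges from a random initial point. The graphs in Theorem 3 come without an explicit size bound.

## A Full Proofs of Theorem 2 and Proposition 1

### A.1 Proof of Theorem 2

Fix an edge with endpoints $X\ne\tilde X$; equal endpoints stay equal. The nonzero singular values of $X-\tilde X$ come in equal pairs, one pair for each rotation plane of $X^\top\tilde X$. For $d\le3$ there is one pair, so all Schatten norms are proportional. It therefore suffices to treat $r\in[1,5/3]$.

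Multiplying $X,\tilde X,\Gamma$ on the left by a fixed rotation preserves (3) and the law of $\Gamma$. We may thus assume $X(0)=I$. Put

$$
R=X^\top\tilde X,\qquad S=2I-R-R^\top,\qquad P=\operatorname{tr}S^{r/2},\qquad N=P^{1/r}=\|X-\tilde X\|_r .
$$

Choose a smooth function $\varphi$ that vanishes near $0$ and equals $\lambda^{r/2}$ near the positive eigenvalues of $S(0)$. By (4), $P=\operatorname{tr}\varphi(S)$ near $t=0$. Hence $N$ is smooth.

From now on, everything is evaluated at $t=0$. Let $\xi_a$ be a unitary eigenbasis of $R$, with eigenvalues $z_a$. Write

$$
M_{ab}=\xi_a^*M\xi_b,\qquad \lambda_a=|1-z_a|^2\in[0,4],\qquad u=\sum_a\lambda_a=\|X-\tilde X\|_F^2.
$$

Let $\psi$ be the derivative of $\varphi$, and let $\psi_{ab}$ be its divided difference at $(\lambda_a,\lambda_b)$. The Daleckii–Krein formula [1, Theorem V.3.3] gives

$$
P'=\operatorname{tr}\psi(S)S',\qquad P''=\operatorname{tr}\psi(S)S''+\sum_{a,b}\psi_{ab}|S'_{ab}|^2. \tag{6}
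$$

**Gaussian moments.** We use $\mathbb E\,\Gamma M\Gamma^\top=(\operatorname{tr}M)I$ and $\mathbb E\,\Gamma M\Gamma=M^\top$, which also hold with $\Gamma$ replaced by $\Gamma^\top$. Differentiating (3) shows that every Möbius curve satisfies

$$
\mathbb E X''=-2(d-1)X. \tag{7}
$$

Moreover,
$$
\mathbb E\,X'^\top\tilde X'=\mathbb E(\Gamma^\top-\Gamma)(\Gamma-R\Gamma^\top R)=(d-2)I+(\operatorname{tr}R)R .
$$
Since $2\operatorname{tr}R=2d-u$, we get $\mathbb ER''=(2d-4)I-(2d-4+u)R$, and therefore

$$
\mathbb ES''=2uI-(2d-4+u)S. \tag{8}
$$

Next, $R'=\Gamma(I-R)+(I-R)\Gamma^\top R$ and $R'^\top=-R^\top R'R^\top$. Hence

$$
S'_{ab}=-(1-\bar z_a\bar z_b)\Big[(1-z_b)\Gamma_{ab}+(1-z_a)z_b\overline{\Gamma_{ba}}\Big].
$$

We have $\mathbb E|\Gamma_{ab}|^2=1$ and $\mathbb E\,\Gamma_{ab}\Gamma_{ba}=|\xi_a^\top\xi_b|^2$. The latter is zero unless $z_az_b=1$, in which case the prefactor vanishes. Thus

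$$
\mathbb E|S'_{ab}|^2=|1-z_az_b|^2(\lambda_a+\lambda_b).
$$

The spectrum of $R$ is closed under conjugation. In the sum in (6), we may therefore replace $|1-z_az_b|^2$ by its average over $z_b$ and $\bar z_b$, which is $\lambda_a+\lambda_b-\lambda_a\lambda_b/2$. Observe that

$$
(\lambda_a+\lambda_b)\Big(\lambda_a+\lambda_b-\frac{\lambda_a\lambda_b}2\Big)=(\lambda_a-\lambda_b)^2+\lambda_a\lambda_b\Big(4-\frac{\lambda_a+\lambda_b}2\Big)
$$

and

$$
\sum_{a,b}\psi_{ab}(\lambda_a-\lambda_b)^2=2d\sum_a\psi(\lambda_a)\lambda_a-2u\sum_a\psi(\lambda_a).
$$

Combining these identities with (6) and (8) cancels the dimension:

$$
\mathbb EP''=(4-u)\sum_a\psi(\lambda_a)\lambda_a+\sum_a(4-\lambda_a)\sum_b\psi_{ab}\lambda_a\lambda_b. \tag{9}
$$

Also, $P'=-2\operatorname{tr}\big[\Gamma^\top\psi(S)(I-R^\top)(I-R^2)\big]$, so

$$
\mathbb E(P')^2=4\sum_a\psi(\lambda_a)^2\lambda_a^2(4-\lambda_a). \tag{10}
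$$

**The sign.** Only positive eigenvalues contribute to (9) and (10), so we restrict all indices to these. Put $x_a=\lambda_a^{r/2}$ and

$$
K_{ab}=\frac{x_b\lambda_a-x_a\lambda_b}{\lambda_a-\lambda_b},
$$

with $K_{ab}=(1-r/2)x_a$ when $\lambda_a=\lambda_b$. Then $\psi_{ab}\lambda_a\lambda_b=-\frac r2K_{ab}$. The chain rule for $N=P^{1/r}$ yields

$$
\mathbb EN''=\frac N{2P}\Big[(4-u)P-\sum_a(4-\lambda_a)T_a\Big],\qquad T_a=\sum_bK_{ab}+\frac{2(r-1)x_a^2}{P}. \tag{11}
$$

Write $\lambda_a/\lambda_b=e^{2y}$, taking $y\ge0$ by symmetry of $K$. Convexity of $\sinh$ on $[0,\infty)$ gives

$$
K_{ab}\,\frac{x_a+x_b}{x_ax_b}=1-\frac{\sinh((r-1)y)}{\sinh y}\ge2-r,
$$

where $y=0$ is understood as a limit.

The two indices $b$ in the pair containing $a$ together contribute $(2-r)x_a$ to $T_a$. Every other $b$ lies in a different pair, so $x_a+x_b\le P/2$. Consequently,

$$
\frac{T_a}{x_a}\ge(2-r)+2(2-r)\frac{P-2x_a}P+\frac{2(r-1)x_a}P=1+(5-3r)\Big(1-\frac{2x_a}P\Big)\ge1 .
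$$

The bracket in (11) is therefore at most $-\sum_ax_a(u-\lambda_a)$. Since $\lambda_a\le u/2$, this is at most $-uP/2$. Hence $\mathbb EN''\le-uN/4$, and summing over edges proves (5). ∎

### A.2 Proof of Proposition 1

Identify $\mathbb R^4$ with the quaternions, and write $X_iz=a_iz\bar b_i$ with unit quaternions $a_i,b_i$. For an edge $(i,j)$, let $\theta\in[0,\pi]$ be the angle between $a_i$ and $a_j$, and let $\omega\in[0,\pi]$ be the angle between $b_i$ and $b_j$. The rotation angles of $X_i^\top X_j$ are $\theta\pm\omega$, so

$$
\|X_i-X_j\|_\infty=2\sin\frac{\theta+\omega}2 .
$$

Keep all $b_i$ fixed and set $a_i(t)=(a_i+t\Gamma a_i)/|a_i+t\Gamma a_i|$, with $\Gamma\in\mathbb R^{4\times4}$ standard Gaussian. Edges with $\theta\in\{0,\pi\}$ have constant cost, and the other edges have smooth cost.

With $c=\cos\theta$, we have $\mathbb Ea_i''=-3a_i$ and $\mathbb E\langle a_i',a_j'\rangle=c(2+c^2)$. Also,
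$$
c'=(a_j-ca_i)^\top\Gamma a_i+(a_i-ca_j)^\top\Gamma a_j.
$$
It follows that $\mathbb Ec''=-2c(1-c^2)$ and $\mathbb E(c')^2=2(1-c^2)^2$. For $0<\theta<\pi$, this means $\mathbb E(\theta')^2=2\sin^2\theta$ and $\mathbb E\theta''=0$. Hence

$$
\mathbb E\Big(2\sin\frac{\theta+\omega}2\Big)''=-\sin\frac{\theta+\omega}2\,\sin^2\theta<0 .
$$

At a local minimizer, every edge must therefore have $\theta\in\{0,\pi\}$. By symmetry, the same holds for $\omega$. Connectivity gives $X_i=\pm X_1$ for all $i$.

If both signs occur, replace each $-X_1$ by $-X_1e^{t(E_{12}+E_{34})}$. Edges between the two classes drop in cost from $2$ to $2\cos(t/2)$, and the others stay at zero. This contradicts local minimality. ∎

## B Full Proof of Theorem 3

Let $G=\mathrm{SO}(d)$, with Haar probability measure $dx$. Let $\mathfrak g$ be the space of skew matrices, with $\langle v,w\rangle=\frac12\operatorname{tr}v^\top w$. It is irreducible under conjugation by $\mathrm O(d)$. For $V:G\to\mathfrak g$, write $\|V\|$ for the $L^2$ norm and $\partial_vV(x)=\frac d{dt}V(xe^{tv})|_{t=0}$. The symmetries of $g$ correspond to the space

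$$
\mathcal K=\{x\mapsto\Omega_1+x^\top\Omega_2x:\ \Omega_1,\Omega_2\in\mathfrak g\}.
$$

We use two classical facts.

- **(F1)** A polynomial in several matrices that is invariant under simultaneous $\mathrm O(d)$ conjugation is a polynomial in traces of products of the matrices and their transposes [12].
- **(F2)** Every Killing field of a bi-invariant metric on a compact connected semisimple group is the sum of a left-invariant and a right-invariant field [3, Ch. V, Theorem 4.1]. Here this means that a smooth $V$ with $\langle\partial_vV(x),v\rangle=0$ for all $x,v$ belongs to $\mathcal K$.

### B.1 Three Nonnegative Forms

For $v,w\in\mathfrak g$ and smooth $V$, define

$$
q_{v,w}(V)=\mathbb E_U\int_G\langle\partial_{v_U}V,w_U\rangle\,\langle\partial_{v_U}V+[v_U,V],w_U\rangle\,dx,
$$

where $U$ is uniform on $\mathrm O(d)$ and $v_U=UvU^\top$. Let $Q_1,Q_2,Q_3$ be these forms for the pairs

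$$
(E_{12},E_{13}),\qquad(E_{12},E_{34}),\qquad(E_{12}+E_{34},\,E_{12}-E_{34}).
$$

Define also

$$
\alpha=|[v,w]|^2=\operatorname{tr}v^2w^2-\operatorname{tr}(vw)^2,\qquad \beta=|v|^2|w|^2-\operatorname{tr}v^2w^2,\qquad\gamma=\operatorname{tr}(vw)^2 .
$$

**Lemma 1.** *If $v\perp w$, then $q_{v,w}=\alpha Q_1+\beta Q_2+\frac\gamma4Q_3$. Each $Q_k$ is nonnegative, and $Q_2(V)=Q_3(V)=0$ implies $V\in\mathcal K$.*

*Proof.* For fixed $V$, the quantity $q_{v,w}(V)$ is an invariant polynomial of bidegree $(2,2)$ in $(v,w)$. By (F1), it is a linear combination of $\alpha,\beta,\gamma$ and $\langle v,w\rangle^2$. At the three listed pairs, $(\alpha,\beta,\gamma)$ equals $(1,0,0)$, $(0,1,0)$ and $(0,0,4)$. This gives the formula.

When $v$ and $w$ commute, $\langle[v,V],w\rangle=0$. So $Q_2$ and $Q_3$ are integrals of squares.

For $Q_1$, average the conjugate pairs $(E_{12},E_{13})$ and $(E_{12},E_{23})$. The integrand becomes $\frac12\langle\partial_vW,\partial_vW+[v,W]\rangle$, where $W$ is the projection of $V$ onto a plane on which $[v,\cdot]$ acts as multiplication by $\mathrm i$. Along each $2\pi$-periodic curve $xe^{tv}$, expand $W=\sum_{k\in\mathbb Z}W_ke^{\mathrm ikt}$. The mean of the integrand along the curve is $\frac12\sum_kk(k+1)|W_k|^2\ge0$. By invariance of Haar measure, $Q_1\ge0$.

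Finally, suppose $Q_2(V)=Q_3(V)=0$. Fix any orthonormal frame of $\mathbb R^d$ and any torus $xe^{t_1E_{12}+t_2E_{34}}$. The functions $V_1=\langle V,E_{12}\rangle$ and $V_2=\langle V,E_{34}\rangle$ satisfy

$$
\partial_2V_1=\partial_1V_2=0,\qquad\partial_1V_1=\partial_2V_2 .
$$

Thus $\partial_1V_1$ is constant, and periodicity forces it to vanish. Every $v\in\mathfrak g$ equals $\sum_k\sigma_kE_{2k-1,2k}$ in some frame, so $\langle\partial_vV,v\rangle=0$. Now apply (F2). ∎

### B.2 Choice of Edge Directions

Let $m=\lfloor d/2\rfloor$, $J_k=E_{2k-1,2k}$ and $N(v)=\|v\|_r$. Call $v$ *regular* if it is $\mathrm O(d)$-conjugate to $\sum_k\sigma_kJ_k$ with $\sigma_1>\dots>\sigma_m>0$. The norm $N$ is smooth near regular points. By convexity, homogeneity and conjugation invariance, its Hessian $H_v$ satisfies

$$
H_v\succeq0,\qquad H_vv=0,\qquad H_v[a,v]=[a,\nabla N(v)]. \tag{12}
$$

**Lemma 2.** *Under the hypotheses of Theorem 3, there is a smooth $\mathrm O(d)$-invariant probability density $\nu$, compactly supported in the regular set, such that*

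$$
\mathcal Q_0(V):=\iint H_v\big(\partial_vV,\ \partial_vV+[v,V]\big)\,\nu(v)\,dv\,dx>0
$$

*for every smooth $V\notin\mathcal K$.*

*Proof.* Diagonalize $H_v$ on $v^\perp$, with eigenvalues $h_j\ge0$ and orthonormal eigenvectors $w_j$. Put $\bar\alpha=\sum_jh_j\alpha(v,w_j)\ge0$, and define $\bar\beta,\bar\gamma$ likewise. These are traces of $H_v$ against quadratic forms, so they are continuous and conjugation invariant in $v$. By Lemma 1,

$$
\mathcal Q_0=\int\Big(\bar\alpha Q_1+\bar\beta Q_2+\frac{\bar\gamma}4Q_3\Big)\nu(v)\,dv .
$$

It suffices to find one regular $v$ with $\bar\beta,\bar\gamma>0$, and to support $\nu$ near its orbit.

Let $v=\sum_k\sigma_kJ_k$, and let $N_k,N_{kl}$ denote derivatives of $N$ in $\sigma$. On $\operatorname{span}(J_k)$, the Hessian is $(N_{kl})$. The orthogonal complement splits into the root planes of $[v,\cdot]$, on which (12) determines $H_v$. For unit $w$, direct multiplication gives the following values.

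| Subspace | $H_v$ | $\beta$ | $\gamma$ |
|---|---|---|---|
| $w=\sum_k w_kJ_k$ | $(N_{kl})$ | $\lVert\sigma\rVert_2^2-2\sum_k\sigma_k^2w_k^2$ | $2\sum_k\sigma_k^2w_k^2$ |
| plane of the root $\sigma_k\pm\sigma_l$, $k<l$ | $\dfrac{N_k\pm N_l}{\sigma_k\pm\sigma_l}$ | $\lVert\sigma\rVert_2^2-\sigma_k^2-\sigma_l^2$ | $\mp2\sigma_k\sigma_l$ |
| plane of the root $\sigma_k$ ($d$ odd) | $N_k/\sigma_k$ | $\lVert\sigma\rVert_2^2-\sigma_k^2$ | $0$ |

*Positivity of $\bar\beta$.* Every contribution is nonnegative. For the first row, $w\perp v$ means $\sum_k\sigma_kw_k=0$, which implies

$$
2\sum_k\sigma_k^2w_k^2\le\Big(\sum_k|\sigma_kw_k|\Big)^2\le\|\sigma\|_2^2 .
$$

A strictly positive contribution comes from the root $\sigma_1+\sigma_2$ if $d\ge6$, and from the root $\sigma_1$ if $d=5$. If $d=4$ and $r<\infty$, take $w$ proportional to $\sigma_2J_1-\sigma_1J_2$. Then $H_v(w,w)>0$ and $\beta=(\sigma_1^2-\sigma_2^2)^2/\|\sigma\|_2^2>0$.

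*Positivity of $\bar\gamma$.* The table gives

$$
\bar\gamma=2\sum_k\sigma_k^2N_{kk}+4\sum_{k<l}\sigma_k\sigma_l\Big(\frac{N_k-N_l}{\sigma_k-\sigma_l}-\frac{N_k+N_l}{\sigma_k+\sigma_l}\Big).
$$

For $r=\infty$ we have $N=\sigma_1$, and this expression is positive. For $r<\infty$, put $c=N/\|\sigma\|_r^r$. Then

$$
N_k=c\,\sigma_k^{r-1},\qquad N_{kk}=c(r-1)\sigma_k^{r-2}\big(1-\sigma_k^r/\|\sigma\|_r^r\big).
$$

Take $\sigma_1=1+\varepsilon$, $\sigma_2=1$ and $\sigma_k=\varepsilon/k$ for $k\ge3$. As $\varepsilon\downarrow0$, all terms involving an index $k\ge3$ tend to zero, and

$$
\bar\gamma/c\ \longrightarrow\ 2(r-1)+4(r-2)=2(3r-5)>0. \qquad∎
$$

### B.3 A Spectral Gap at Positive Edge Length

For $v\in\operatorname{supp}\nu$ and small $w\in\mathfrak g$, put

$$
L_{h,v}(w)=|h|^{-1}\|e^{hv}e^{hw}-I\|_r=N\Big(\frac2h\sinh\frac{hz}2\Big),\qquad z=\frac1h\log(e^{hv}e^{hw}).
$$

The second expression extends smoothly to $h=0$, where it equals $N(v+w)$. The first is even in $h$, by orthogonal invariance of the norm. Hence its gradient and Hessian at $w=0$ satisfy, uniformly in $v$,

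$$
p_{h,v}=\nabla N(v)+O(h^2),\qquad H_{h,v}=H_v+O(h^2). \tag{13}
$$

Perturb each vertex $x$ to $xe^{tV(x)}$. For the edge from $x$ to $xe^{hv}$, set

$$
a=V(x),\qquad b=\big(V(xe^{hv})-V(x)\big)/h.
$$

By the Baker–Campbell–Hausdorff formula, the cost of this edge is $hL_{h,v}\big(tb+\frac{t^2}2[a,b]+O(t^3)\big)$. The second variation of the average cost is therefore $h\mathcal Q_h(V)$, where

$$
\mathcal Q_h(V)=\iint\Big(H_{h,v}(b,b)+\langle p_{h,v},[a,b]\rangle\Big)\nu(v)\,dv\,dx .
$$

By (12), $\langle\nabla N(v),[a,b]\rangle=H_v(b,[v,a])$. Thus $\mathcal Q_h(V)\to\mathcal Q_0(V)$ for smooth $V$ as $h\to0$.

**Lemma 3.** *There are arbitrarily small $h>0$ for which some $\lambda>0$ satisfies $\mathcal Q_h(V)\ge\lambda\|V\|^2$ for all $V\in L^2(G;\mathfrak g)$ orthogonal to $\mathcal K$.*

*Proof.* Let $\mathcal D_h(V)=\iint H_v(b,b)\,\nu\,dv\,dx$. Since $h|b|\le|V(x)|+|V(xe^{hv})|$, the errors in (13) contribute $O(\|V\|^2)$ to $\mathcal Q_h$. Young's inequality for $H_v$ then gives

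$$
\mathcal Q_h(V)\ge\tfrac12\mathcal D_h(V)-C\|V\|^2, \tag{14}
$$

with $C$ independent of small $h$.

A difference quotient of step $h$ is the average of $k$ translated quotients of step $h/k$. By convexity and invariance of Haar measure,

$$
\mathcal D_{h/k}\ge\mathcal D_h\qquad(k\in\mathbb N). \tag{15}
$$

Irreducibility gives $\int H_v\,\nu(v)\,dv=\eta I$ with $\eta>0$. Hence
$$
\mathcal D_h(V)=2h^{-2}\big(\eta\|V\|^2-\langle B_hV,V\rangle\big),\qquad B_hV(x)=\int H_vV(xe^{hv})\,\nu(v)\,dv.
$$
For small $h$, the operator $B_h$ has a continuous kernel, so it is compact.

Fix a small $h_0$ with $\eta/(2h_0^2)\ge C+1$. Let $\mathcal W$ consist of the functions $G\to\mathfrak g$ whose components lie in the first $j$ Laplace eigenspaces of $G$. For large $j$, we have $\mathcal K\subset\mathcal W$, and compactness gives $\langle B_{h_0}V,V\rangle\le\frac\eta2\|V\|^2$ on $\mathcal W^\perp$. By (14) and (15),

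$$
\mathcal Q_{h_0/k}(V)\ge\|V\|^2\qquad\text{for all }V\in\mathcal W^\perp,\ k\in\mathbb N .
$$

On the finite-dimensional space $\mathcal W\cap\mathcal K^\perp$, Lemma 2 shows that $\mathcal Q_{h_0/k}$ is positive definite for large $k$. Right translations and constant linear maps of $\mathfrak g$ preserve both $\mathcal W$ and $\mathcal W^\perp$, so $\mathcal Q_h$ has no cross terms between them. ∎

### B.4 Passage to Finite Graphs

Fix a small $h$ from Lemma 3. Let $\kappa$ be the Haar density of $e^{hv}$ for $v\sim\nu$. It is smooth, and it is invariant under inversion because $-v$ is $\mathrm O(d)$-conjugate to $v$. Define

$$
\ell_{x,y}(a,\tilde a)=\|xe^a-ye^{\tilde a}\|_r .
$$

For $x^\top y\in\operatorname{supp}\kappa$ and $a,\tilde a$ in a fixed small ball, $\ell_{x,y}$ is positive and smooth, with uniformly bounded derivatives up to order three. Conjugation invariance and (13) give, at $a=\tilde a=0$,

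$$
\int\kappa(x^\top y)\nabla_a\ell_{x,y}\,dy=0,\qquad2\int\kappa(x^\top y)\nabla^2_{aa}\ell_{x,y}\,dy=\mu I, \tag{16}
$$

where $\mu=2h^{-1}(\eta+O(h^2))>0$. Moreover,

$$
h\mathcal Q_h(V)=\mu\|V\|^2+\langle TV,V\rangle, \tag{17}
$$

where $T$ has the continuous kernel $T(x,y)=2\kappa(x^\top y)\nabla^2_{a\tilde a}\ell_{x,y}(0,0)$.

**The graph.** Fix an equidistributed sequence $x_1,x_2,\dots$ in $G$, and let $\bar\kappa=\max\kappa$. Join $i<j\le n$ independently with probability $\kappa(x_i^\top x_j)/\bar\kappa$. Set

$$
F_n(V)=\frac{2\bar\kappa}{n^2}\,g\big(x_1e^{V_1},\dots,x_ne^{V_n}\big),\qquad V\in\mathfrak g^n .
$$

We use the inner product $n^{-1}\sum_i\langle V_i,W_i\rangle$, its norm $\|\cdot\|_2$, and $\|V\|_\infty=\max_i|V_i|$. Below, constants do not depend on $n$. On a fixed small $\ell_\infty$ ball, the bound on third derivatives gives

$$
\|\nabla^2F_n(V)-\nabla^2F_n(0)\|\le C\|V\|_\infty \tag{18}
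$$

in both the $\ell_\infty$ and the $\ell_2$ operator norms.

Write $\nabla^2F_n(0)=D_n+T_n$, where $D_n$ is the block-diagonal part. The blocks of $T_n$ are $O(1/n)$, are independent above the diagonal, and have means $T(x_i,x_j)/n$. Counting closed walks of length four gives $\mathbb E\operatorname{tr}(T_n-\mathbb ET_n)^4=O(1/n)$.

Empirical averages over the $x_j$ converge uniformly on bounded equicontinuous families. Combining this with (16), Hoeffding's inequality and a union bound over vertices, we find that with probability tending to one,

$$
\|\nabla F_n(0)\|_\infty=o(1),\qquad\|D_n-\mu I\|=o(1),\qquad\|T_n-\mathbb ET_n\|_{2\to2}=o(1), \tag{19}
$$

and all degrees equal $(1+o(1))n/\bar\kappa$. Fix a sequence of graphs with these properties.

**The gap survives.** Let $\mathcal K_n$ be the restriction of $\mathcal K$ to the sample, and let $\Pi$ be the orthogonal projection onto it. The restriction map is asymptotically isometric, so $\|\Pi V\|_\infty\le C\|V\|_2$ for large $n$.

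Take any unit vectors $V^n\in\mathcal K_n^\perp$. Every subsequence has a further subsequence along which the measures $n^{-1}\sum_iV_i^n\delta_{x_i}$ converge weakly. By Cauchy–Schwarz, the limit is $V\,dx$ with $\|V\|\le1$, and $V\perp\mathcal K$. Continuity of the kernel $T$, together with (17), (19) and Lemma 3, gives

$$
\langle\nabla^2F_n(0)V^n,V^n\rangle\to\mu+\langle TV,V\rangle=\mu(1-\|V\|^2)+h\mathcal Q_h(V)\ge\min(\mu,h\lambda).
$$

Hence $M=(I-\Pi)\nabla^2F_n(0)|_{\mathcal K_n^\perp}$ is uniformly positive definite for large $n$.

Its inverse is also bounded in $\ell_\infty$. Indeed, if $MV=W$, then $\|V\|_2\le C\|W\|_\infty$ and

$$
D_nV=W+\Pi\nabla^2F_n(0)V-T_nV .
$$

The last two terms have $\ell_\infty$ norm at most $C\|V\|_2$. By (19), $\|V\|_\infty\le C\|W\|_\infty$.

**The local minimizer.** By (18), the map

$$
V\mapsto V-M^{-1}(I-\Pi)\nabla F_n(V)
$$

is $\frac12$-Lipschitz on a fixed small $\ell_\infty$ ball in $\mathcal K_n^\perp$. By (19), it moves $0$ by $o(1)$. It therefore has a fixed point $V^\circ$ with $\|V^\circ\|_\infty=o(1)$. This is a critical point of $F_n|_{\mathcal K_n^\perp}$, and its Hessian is positive definite by (18). So $V^\circ$ is a local minimizer on this slice.

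It remains to account for the symmetry directions. Consider

$$
(\Omega_1,\Omega_2,V)\mapsto\big(e^{\Omega_2}x_ie^{V_i}e^{\Omega_1}\big)_{i\le n},\qquad V\in\mathcal K_n^\perp .
$$

In the coordinates above, its differential at $(0,0,V^\circ)$ is the identity on $\mathcal K_n^\perp$. It sends $(\Omega_1,\Omega_2)$ to $(\Omega_1+x_i^\top\Omega_2x_i)_i$, up to an error $o(1)(|\Omega_1|+|\Omega_2|)$. For large $n$ the differential is onto, so the map is open at this point.

The value of $g$ does not depend on $\Omega_1,\Omega_2$. Hence $X^\circ=(x_ie^{V_i^\circ})_i$ is a local minimizer of $g$ on $\mathrm{SO}(d)^n$, and every edge has positive cost there. Restricting to any connected component gives a spurious local minimizer on a connected graph. That component has at most $n$ vertices and minimum degree at least $n/(2\bar\kappa)$. ∎

## C Full Proof of Theorem 4

**(a)** Let $g_Z(X)=\sum_{(i,j)\in\mathcal E}\|X_iX_j^\top-Z_iZ_j^\top\|_r$. The triangle inequality gives $|f-g_Z|\le f(Z)=\min f$.

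Let $\mathcal C$ be the component of the open set $\{g_Z<g_Z(X)+\varepsilon\}$ that contains $X$. On the boundary of $\mathcal C$, we have $g_Z=g_Z(X)+\varepsilon$. The minimum of $g_Z$ over the closure of $\mathcal C$ is therefore attained inside $\mathcal C$, at a local minimizer.

By Theorem 1, this minimizer lies in the orbit $\{(Z_iR)_i:R\in\mathrm{SO}(d)\}$. The orbit is connected and $g_Z$ vanishes on it, so $Z\in\mathcal C$. Since $\mathcal C$ is open and connected, it contains a path from $X$ to $Z$. Along this path,

$$
f\le g_Z(X)+\varepsilon+\min f\le f(X)+2\min f+\varepsilon .
$$

**(b)** We may assume that all residuals outside $\mathcal A$ are positive. Normalize $X_i^\star=I$, and move all vertices by (3) with Gaussian $\Gamma$. Then $f(X(t))$ is smooth near $t=0$. By Theorem 2, an edge in $\mathcal A$ contributes at most $-\rho_{ij}^3/4$ to the expected second derivative.

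For any other edge, put $M=X_i-Y_{ij}X_j$. By (7), $\mathbb EM''=-2(d-1)M$. Since $\mathbb E\|X_i'\|_F^2=2d(d-1)$, we also have $\mathbb E\|M'\|_F^2\le8d(d-1)$. Therefore

$$
\mathbb E\big(\|M\|_F\big)''\le\frac{\mathbb E\|M'\|_F^2+\operatorname{tr}(M^\top\mathbb EM'')}{\|M\|_F}\le\frac{8d(d-1)}{\rho_{ij}} .
$$

At a local minimizer, the sum of all contributions is nonnegative, which is the claimed inequality. ∎
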